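# Muon meets Simulated Annealing: Matching Tamed Momentum to Gradient Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a momentum method with a bounded update, driven by small additive gradient noise, selects the global minimisers of every potential. The criterion is an explicit identity between the update map and the convex rate function of the noise, and it is both necessary and sufficient. When it holds, the long-run law of the discrete algorithm is Gibbs on the logarithmic scale, and logarithmic cooling converges above Hajek's critical depth and fails below it. The potentials need not be convex or gradient-Lipschitz, and their critical sets may be arbitrarily degenerate. For Muon with exact orthogonalisation, the criterion says that the rate function is a multiple of the nuclear norm, which is the case for sums of Gaussian outer products. Under this noise, Muon is the only norm-constrained steepest descent method that always selects global minimisers. Under small Gaussian noise, no tamed method does.

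## 1. Introduction

Muon (Jordan et al., 2024) moves a weight matrix along the polar factor of a running average of gradients. For a potential $U$ on $\mathbb M=\mathbb R^{n\times m}$ and gradient errors $W_k$, it reads

$$P_{k+1}=aP_k+(1-a)\big(\nabla U(X_k)+W_{k+1}\big),\qquad X_{k+1}=X_k-\eta\operatorname{Orth}(P_{k+1}),\tag{1}$$

where $\operatorname{Orth}$ sets every nonzero singular value to one.

Makras and Sabanis (2026) interpret orthogonalisation as a taming of the momentum. They build a kinetic Langevin diffusion whose position marginal is proportional to $e^{-\beta U}$, a law that concentrates on the global minimisers as $\beta\to\infty$. Their construction smooths the orthogonalisation, multiplies the noise by a matrix function of the momentum, and adds a divergence correction. For the discrete scheme they obtain moment bounds, but no statement about minimisers. We leave the algorithm unchanged and ask about the noise.

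> *(Q) Under which additive gradient noise does Muon, or any other tamed momentum method, select the global minimisers of every potential?*

We answer (Q) in the regime of small steps and small noise. For Muon the answer includes

$$W^\varepsilon=\varepsilon\,\Xi\,\Xi'^{\top}=\varepsilon\sum_{l=1}^b\xi_l\,\xi_l'^{\top},\qquad b\ge\min(n,m),\tag{2}$$

where $\Xi\in\mathbb R^{n\times b}$ and $\Xi'\in\mathbb R^{m\times b}$ are independent standard Gaussian matrices. A minibatch gradient of a linear layer has this outer-product form, with backpropagated signals in one factor and inputs in the other.

### 1.1. Contributions

We work with the three standing assumptions of Makras and Sabanis on the potential. All results concern the discrete algorithm, with any fixed momentum parameter.

- We give a necessary and sufficient condition on the update map and the noise for the selection of global minimisers.
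- Under this condition we prove a Gibbs large deviation principle and an annealing theorem with the sharp constant.
- We solve the condition for every scale-invariant update, including exact and Newton–Schulz Muon. We also construct a matching noise for every continuous spectral taming.

For Muon, the results can be summarised as follows.

**Theorem 1 (Global convergence, informal).** *With the noise (2), the long-run law of (1) behaves like $e^{-U/(\eta\varepsilon)}$ as $\eta,\varepsilon\to0$. If $\eta_k,\varepsilon_k\downarrow0$ and $\eta_k\varepsilon_k\log k\to c_*$, then $U(X_k)\to\min U$ in probability when $c_*$ exceeds the critical depth of $U$. This fails when $c_*$ is smaller.*

**Theorem 2 (Rigidity, informal).** *Muon selects the global minimisers of every potential exactly when the rate function of the noise is a multiple of the nuclear norm. Under the noise (2), the spectral norm is, up to scale, the only norm whose steepest descent method has this property.*

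The Gibbs law is obtained on the logarithmic scale only. The noise is assumed independent of the position, and the times involved are exponentially long, as in classical annealing.

### 1.2. Related literature

Nonconvex guarantees for Muon concern stationarity (Pethick et al., 2025; Hübler et al., 2026; Li and Tan, 2026). Bounds relative to a global minimiser use strong convexity or gradient domination (Do et al., 2026; Mustafi et al., 2026). Xie (2026) studies Gaussian noise that dominates the gradient, where the mean Muon step becomes linear. Our regime is the opposite one. We know of no earlier global convergence theorem for (1) on general multi-well potentials.

The idea of fitting the update map to the noise appears in Şimşekli et al. (2020), who obtain an exact Gibbs law for a continuous-time system with coordinatewise stable noise. The closest discrete-time work is Azizian et al. (2024). They describe the long-run law of plain SGD by large deviations and show that it need not favour the global minimum. They assume sub-Gaussian noise, a Lipschitz gradient and finitely many smoothly connected critical components. None of these is assumed here, and our update may be discontinuous.

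The general strategy is that of Freidlin and Wentzell (2012), and the critical depth is due to Hajek (1988). See Gelfand and Mitter (1991) and Journel and Monmarché (2022) for Langevin annealing. Our Lyapunov function uses the gap between momentum and gradient, as does the discrete Lyapunov function of Makras and Sabanis. The factorisation formula for the nuclear norm is classical (Srebro et al., 2004), and Segert and Wycoff (2025) use it to find the tails of Gaussian matrix products.

## Notation

We write $|\cdot|$ and $|\cdot|_*$ for the Frobenius and nuclear norms, $d=\min(n,m)$, and $\sigma_i(\cdot)$ for singular values. A singular value decomposition is written $q=\mathsf U\Sigma\mathsf V^\top$. The positive constants $c,C$ may change from line to line and never depend on $\eta$ or $\varepsilon$. The filtration generated by the noise is $(\mathcal F_k)$.

## 2. Climbing efficiency and derivation of the criterion

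Fix $a\in[0,1)$, $a_0\in[0,1]$ and a bounded map $T:\mathbb M\to\mathbb M$. From a deterministic initial state, consider

$$\begin{aligned}G_{k+1}&=\nabla U(X_k)+W_{k+1},& Q_{k+1}&=a_0P_k+(1-a_0)G_{k+1},\\ P_{k+1}&=aP_k+(1-a)G_{k+1},& X_{k+1}&=X_k-\eta\,T(Q_{k+1}),\end{aligned}\tag{3}$$

where the $W_k$ are independent copies of $W^\varepsilon$. The choice $a_0=a$ gives the momentum of (1), $a_0=a^2$ gives its Nesterov form, and $a_0=1$ gives the lagged form of Makras and Sabanis.

The following calculation motivates the criterion. Suppose that $W^\varepsilon$ falls near $w$ with probability about $e^{-I(w)/\varepsilon}$. To move with velocity $T(q)$ where the gradient is $g$, the momentum must be held at $-q$. Each such step has probability about $e^{-I(q+g)/\varepsilon}$ and gains height $\eta\langle g,T(q)\rangle$. For a Gibbs law, the best ratio of height to cost should not depend on the slope.

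**Definition 1.** The *climbing efficiency* of $(T,I)$ at $g\ne0$ is

$$\mathcal E(g)=\sup_{q\neq-g}\frac{\langle g,T(q)\rangle}{I(q+g)}.$$

The pair is *balanced* if $\mathcal E$ is constant on $\mathbb M\setminus\{0\}$. In that case we set $\beta=1/(\mathcal E\eta\varepsilon)$.

## 3. Assumptions & associated Remarks

**Assumption 1.** The potential $U$ is $C^\infty$. For some $L_0,L_1,w_2\ge0$ and $w_1>0$,

$$\|\nabla^2U(x)\|\le L_0+L_1|\nabla U(x)|,\qquad\langle x,\nabla U(x)\rangle\ge w_1|x|^2-w_2 .$$

**Remark 1.** Both $U$ and $|\nabla U|$ tend to infinity with $|x|$, so the critical set is compact. We normalise $\min U=0$. Gronwall's lemma gives

$$|\nabla U(x')-\nabla U(x)|\le C|x'-x|\,(1+|\nabla U(x)|),\qquad|x'-x|\le1.\tag{4}$$

**Assumption 2.** The taming map $T$ is Borel and odd. For some $\nu\in[0,1]$, with $\psi(s)=\min(s,1)^\nu$,

$$|T(q)|\le C\psi(|q|),\qquad\langle q,T(q)\rangle\ge c|q|\psi(|q|).$$

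Let $\mathcal Q$ be the set of continuity points of $T$. For every $q$ and every neighbourhood $O$ of $q$, the value $T(q)$ lies in the closed convex hull of $T(\mathcal Q\cap O)$.

**Remark 2.** The last condition makes $\mathcal Q$ dense. Assumption 2 covers the following maps.

1. *Exact orthogonalisation.* It is continuous at matrices of full rank. If a partial isometry $R$ completes the singular vectors of $q$, then $\operatorname{Orth}(q\pm tR)=\operatorname{Orth}(q)\pm R$ for $t>0$.
2. *Steepest descent in a norm $\|\cdot\|$*, meaning an odd, scale-invariant Borel selection of $\arg\max_{\|v\|\le1}\langle q,v\rangle$. This set is the subdifferential of the dual norm, hence the closed convex hull of limits of its gradients (Rockafellar, 1970, Theorem 25.6).
3. *Newton–Schulz maps* $\mathsf Uf(\Sigma/|q|)\mathsf V^\top$, with $T(0)=0$, where $f$ is an odd polynomial that is positive on $(0,1]$.
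4. *Spectral tamings* $T_\tau(q)=\mathsf U\tau(\Sigma)\mathsf V^\top$, where $\tau$ is continuous and $c\min(s,1)\le\tau(s)\le C\min(s,1)$. Up to scaling, Makras and Sabanis use $\tau(s)=s/\sqrt{1+s^2}$.

The first three have $\nu=0$ and the last has $\nu=1$.

**Assumption 3.** The rate function $I:\mathbb M\to[0,\infty)$ is convex and even, and vanishes only at $0$. For some $C_I$, we have $I(w)\le I(w')$ whenever $|w'|\ge C_I|w|$. For all $\theta\in(0,1)$, $w\in\mathbb M$ and $\delta>0$,

$$\lim_{\varepsilon\to0}\varepsilon\log\mathbb E\,e^{\theta I(W^\varepsilon)/\varepsilon}=0,\qquad\liminf_{\varepsilon\to0}\varepsilon\log\mathbb P(|W^\varepsilon-w|<\delta)\ge-I(w).\tag{5}$$

The parameter $\varepsilon$ may range over any set that accumulates at $0$.

**Remark 3.** Convexity gives $I(w)\ge c|w|$ for $|w|\ge1$. Jensen's inequality and (5) give $\mathbb EI(W^\varepsilon)\to0$, and hence $\mathbb E|W^\varepsilon|\to0$. The condition involving $C_I$ holds for powers of norms. It holds with $C_I=d$ for $\sum_i\iota(\sigma_i(w))$ when $\iota\ge0$ is convex and $\iota(0)=0$, since such an $\iota$ is superadditive.

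## 4. Main Results

Assumptions 1–3 are in force throughout. For a Borel set $A$, let $\mu^+(A)$ and $\mu^-(A)$ be the upper and lower limits of $k^{-1}\sum_{j<k}\mathbb P(X_j\in A)$ as $k\to\infty$. In limits as $\eta,\varepsilon\to0$, no relation between the two parameters is imposed.

**Theorem 3.** *If $(T,I)$ is balanced, then $\mu^+(U\ge\delta)\to0$ as $\eta,\varepsilon\to0$, for every potential and every $\delta>0$.*

*If $(T,I)$ is not balanced, then there are a potential, with bounded Hessian and a unique global minimiser, and a number $\delta>0$ such that $\mu^+(U<\delta)\to0$ from every initial state.*

*Proof.* The first statement follows from Theorem 4. The second is proved in Section 8. ∎

Let $h(x,y)$ be the infimum of $\max U$ along continuous paths from $x$ to $y$. The *critical depth* is

$$D=\max_{z:\,\nabla U(z)=0}\ \Big(\min_{y:\,U(y)=0}h(z,y)-U(z)\Big).$$

**Theorem 4.** *Let $(T,I)$ be balanced. For every closed set $F$ and open set $O$, uniformly in the initial state,*

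$$\limsup_{\eta,\varepsilon\to0}\beta^{-1}\log\mu^+(F)\le-\inf_FU,\qquad\liminf_{\eta,\varepsilon\to0}\beta^{-1}\log\mu^-(O)\ge-\inf_OU.$$

*For each initial state and each $\delta>0$, the expected number of iterations needed to reach $\{U<\delta\}$ is at most $e^{\beta(D+o(1))}$.*

By Fatou's lemma, the two displayed bounds also hold for the position marginal of any invariant probability measure of (3).

**Theorem 5.** *Let $(T,I)$ be balanced. Run (3) with nonincreasing sequences $\eta_k,\varepsilon_k\to0$ such that $\mathcal E\eta_k\varepsilon_k\log k\to c_*\in(0,\infty)$. For every initial state:*

1. *if $c_*>D$, then $U(X_k)\to0$ in probability;*
2. *if $c_*<D$, then $\liminf_kU(X_k)>0$ with positive probability.*

Theorems 4 and 5 are proved in Sections 7.4 and 7.5.

**Corollary 1.**

1. *The pair $(\operatorname{Orth},I)$ is balanced if and only if $I$ is a multiple of $|\cdot|_*$. For the noise (2), Theorems 4 and 5 hold with $\mathcal E=1$.*
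2. *Under the noise (2), steepest descent in a norm is balanced if and only if that norm is a multiple of the spectral norm.*
3. *No taming map is balanced with the noise $\sqrt\varepsilon\,Z$, where $Z$ is a standard Gaussian matrix.*
4. *Every map in Remark 2 is balanced with some noise.*
5. *Fix $\omega>0$ and let $b\to\infty$. The minibatch noise $(\omega/b)\,\Xi\Xi'^\top$ is balanced with the spectral taming given by*
$$\tau^{-1}(v)=-\frac{\omega\log(1-v^2)}{2v},\qquad0<v<1,\tag{6}$$
*and $\beta=b/(\eta\omega)$. This taming converges pointwise to $\operatorname{Orth}$ as $\omega\to0$.*

*Proof.* Item 3 follows from Lemma 2, because a balanced rate function grows linearly. The other items follow from Proposition 1 and Lemma 3. For steepest descent, the norm $K_T$ of Proposition 1 is the dual norm. ∎

## 5. Taming map Properties

Assumption 2 gives $\langle g,T(q)\rangle\le(C|q+g|-c|q|)\psi(|q|)$. Hence there is $c_1\in(0,1/2]$ such that

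$$|q+g|\le c_1|g|\quad\Longrightarrow\quad\langle g,T(q)\rangle\le-c_1|g|\psi(|g|).\tag{7}$$

**Lemma 1.** *The efficiency is positive, and the supremum defining it may be restricted to $q\in\mathcal Q$. It is bounded on each compact $\mathcal K\subset\mathbb M\setminus\{0\}$. If $e'>\sup_{\mathcal K}\mathcal E$, there are $\theta\in(0,1)$ and $c_2>0$ such that*

$$\langle g_0,T(q)\rangle\le e'\big(\theta I(q+g)-c_2\big)\qquad\text{for all }q\in\mathbb M,\ g_0\in\mathcal K,\ |g-g_0|\le c_2.\tag{8}$$

*Proof.* Taking $q=g$ shows positivity. The restriction to $\mathcal Q$ follows from the convex hull condition and the continuity of $I$. By (7), only those $q$ with $|q+g|>c_1|g|$ contribute to the supremum, and this gives boundedness.

Choose $\theta$ with $\theta e'>\sup_{\mathcal K}\mathcal E$. Then $\theta e'I(q+g_0)-\langle g_0,T(q)\rangle$ is bounded below by a positive constant. When $|q+g_0|\le c_1|g_0|$ this follows from (7). Otherwise the expression is at least $(\theta e'-\sup_{\mathcal K}\mathcal E)I(q+g_0)$. We may replace $g_0$ inside $I$ by a nearby $g$, using uniform continuity for bounded $q$ and coercivity for large $q$. ∎

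**Lemma 2.** *If $\mathcal E\equiv1$, then $c|w|\psi(|w|)\le I(w)\le C|w|\psi(|w|)$, and $I$ is Lipschitz. For every $\lambda>0$ there is $c_\lambda>0$ such that*

$$-\langle g,T(g+z)\rangle\le(1+\lambda)I(z)-c_\lambda I(g)\qquad\text{for all }g,z.\tag{9}$$

*Proof.* The lower bound follows from $\langle g,T(g)\rangle\le I(2g)$.

For the upper bound, take $g\ne0$ and choose $q$ so that $w=q+g$ satisfies $0<I(w)\le2\langle g,T(q)\rangle$. Then $\langle q,T(q)\rangle<\langle w,T(q)\rangle$, so $|q|\le C|w|$ and $|g|\le C|w|$. Moreover,

$$c|w|\psi(|w|)\le I(w)\le C|g|\psi(|w|),$$

so $|w|\le C|g|$. Thus $I(w)\le C|g|\psi(|g|)$ at a point with $|w|\ge c|g|$. By Assumption 3 the same bound holds on a ball of radius $c|g|$ about the origin. Since $g$ is arbitrary, the upper bound follows. A convex function of linear growth is Lipschitz.

If $|z|\le c_1|g|$, then (9) follows from (7) with $q=-g-z$. Otherwise $I(z)\ge cI(g)$, while the left side of (9) is at most $I(z)$ because $\mathcal E\le1$. ∎

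**Proposition 1.**

1. *Let $T(tq)=T(q)$ for all $t>0$, and define the norm $K_T(w)=\sup_q\langle w,T(q)\rangle$. Then $\mathcal E\equiv e_0$ if and only if $I=K_T/e_0$.*
2. *A spectral taming $T_\tau$ has $\mathcal E\equiv1$ for the rate function*
$$I_\tau(w)=\sum_{i\le d}\iota(\sigma_i(w)),\qquad\iota(s)=\sup_{t\ge0}\,(s-t)\tau(t).$$

*Proof.* (1) By scaling, take $e_0=1$. Replacing $q$ by $tq$ and letting $t\downarrow0$ shows that $\mathcal E(g)\ge K_T(g)/I(g)$. If $I=K_T$, then also $\langle g,T(q)\rangle\le\langle q+g,T(q)\rangle\le I(q+g)$, so $\mathcal E\equiv1$.

Conversely, let $\mathcal E\equiv1$, so that $K_T\le I$. A maximising sequence $q_j$ for $\mathcal E(g)$ is bounded, because $I$ is coercive. Hence

$$(I-K_T)(q_j+g)+\langle q_j,T(q_j)\rangle\le I(q_j+g)-\langle g,T(q_j)\rangle\longrightarrow0.$$

Both terms on the left are nonnegative. It follows that $q_j\to0$ and $I(g)=K_T(g)$.

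(2) The function $\iota$ is convex and nondecreasing, and vanishes only at $0$. An absolutely symmetric convex function of the singular values is convex (Lewis, 1995), so $I_\tau$ is convex. Von Neumann's trace inequality gives a permutation $\pi$ with

$$\langle w-q,T_\tau(q)\rangle\le\sum_i\big(\sigma_{\pi(i)}(w)-\sigma_i(q)\big)\tau(\sigma_i(q))\le I_\tau(w).$$

Thus $\mathcal E\le1$.

For $\gamma>0$, let $t(\gamma)$ maximise $\tau(t)e^{-t/\gamma}$, and put $t(0)=0$. With $t=t(\gamma)$, the inequality $1-x\le e^{-x}$ gives

$$(t+\gamma-t')\tau(t')\le\gamma e^{(t-t')/\gamma}\tau(t')\le\gamma\tau(t)\qquad\text{for all }t'\ge0.$$

Hence $\iota(t+\gamma)=\gamma\tau(t)$. For $g=\mathsf U\operatorname{diag}(\gamma_i)\mathsf V^\top$, the matrix $q=\mathsf U\operatorname{diag}(t(\gamma_i))\mathsf V^\top$ therefore attains the ratio $1$. ∎

For increasing $\tau$, the function $\iota$ is a section of the Fitzpatrick (1988) function of $\tau$. For $\tau(s)=s/\sqrt{1+s^2}$, the proof gives $\iota(2t+t^3)=t^2\sqrt{1+t^2}$.

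**Lemma 3.** *Condition (5) holds in each of the following cases:*

1. *the noise (2), with $b$ fixed and $I=|\cdot|_*$;*
2. *the noise $(\omega/b)\Xi\Xi'^\top$, with $\varepsilon=\omega/b$ and $I=I_\tau$ for the taming (6);*
3. *the noise with density proportional to $e^{-I/\varepsilon}$, for any $I$ as in Assumption 3. This includes Gaussian noise, where $I=|\cdot|^2/2$.*

*Proof.* Since $|\Xi\Xi'^\top|_*\le(|\Xi|^2+|\Xi'|^2)/2$, we have

$$\mathbb E\,e^{\theta|\Xi\Xi'^\top|_*}\le(1-\theta)^{-b(n+m)/2}.\tag{10}$$

In case 1 this is the first half of (5). As $b\ge d$, a singular value decomposition gives $w=AB^\top$ with $b$ columns in each factor and $|A|^2=|B|^2=|w|_*$. The pair $\sqrt\varepsilon\,(\Xi,\Xi')$ lies in a given neighbourhood of $(A,B)$ with probability at least $e^{-(|w|_*+o(1))/\varepsilon}$. This is the second half.

In case 2, one outer product has cumulant generating function $\Lambda(v)=-\frac12\sum_i\log(1-\sigma_i(v)^2)$, which is finite near $0$. Cramér's theorem gives a large deviation principle at speed $1/\varepsilon$ with rate

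$$\omega\Lambda^*(w/\omega)=\sum_i\sup_{0\le v<1}\Big(\sigma_i(w)v+\frac\omega2\log(1-v^2)\Big)=I_\tau(w).$$

Since $I_\tau\le|\cdot|_*$, inequality (10) with a slightly larger $\theta$ verifies the moment condition in Varadhan's lemma. The first limit in (5) is therefore $\sup(\theta I-I)=0$. See Dembo and Zeitouni (1998, Theorem 4.3.1 and Corollary 6.1.6).

In case 3, $\int e^{-(1-\theta)I/\varepsilon}$ stays bounded, and the normalising constant lies between $e^{-o(1/\varepsilon)}$ and $C$. Both claims follow. ∎

## 6. Geometric Drift Condition

In Sections 6 and 7 the pair is balanced. Replacing $(I,\varepsilon)$ by $(\mathcal EI,\mathcal E\varepsilon)$, we take $\mathcal E\equiv1$, so that $\beta=1/(\eta\varepsilon)$.

To cover annealing, we allow step $k$ to use any deterministic $\eta_k\in[(1-\rho)\eta,\eta]$ and $\varepsilon_k\in[(1-\rho)\varepsilon,\varepsilon]$. The phrase *for small parameters* means for all such schedules, once $\eta$, $\varepsilon$ and $\rho$ are small enough. This class of schedules is invariant under time shifts, so every estimate can be restarted at a stopping time.

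We use the state $(X_k,Y_k)$, where $Y_k=P_k-\nabla U(X_k)$, and we put

$$R_k=I(\nabla U(X_k))+I(Y_k).$$

**Lemma 4 (Lyapunov drift condition).** *For each $\theta\in(0,1)$ there are $A_\theta,c_\theta>0$ with the following property. Let $H_k=U(X_k)+A_\theta\eta I(Y_k)$. For every $r>0$ and small parameters,*

$$\mathbb E\big[e^{\theta\beta(H_{k+1}-H_k)}\mid\mathcal F_k\big]\le\exp\big(c_\theta(r/2-R_k)/\varepsilon\big).$$

*Proof.* Choose $\lambda>0$ with $\theta(1+2\lambda)<1$, and write $g=\nabla U(X_k)$ and $W=W_{k+1}$. We have $Q_{k+1}=g+a_0Y_k+(1-a_0)W$. By (4), (9) and convexity,

$$\frac{U(X_{k+1})-U(X_k)}\eta\le(1+\lambda)\big(a_0I(Y_k)+(1-a_0)I(W)\big)-\frac{c_\lambda}2I(g)+C\eta(1+|g|).$$

Next,

$$Y_{k+1}=aY_k+(1-a)W+\nabla U(X_k)-\nabla U(X_{k+1}).\tag{11}$$

Since $I$ is convex and Lipschitz, $I(Y_{k+1})\le aI(Y_k)+(1-a)I(W)+C\eta(1+|g|)$.

Set $A_\theta=((1+\lambda)a_0+\lambda)/(1-a)$. Using $|g|\le C(1+I(g))$, we obtain for small $\eta$

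$$\frac{H_{k+1}-H_k}\eta\le(1+2\lambda)I(W)-\lambda I(Y_k)-\frac{c_\lambda}4I(g)+C\eta.$$

Multiply by $\theta/\varepsilon$, exponentiate, and apply (5). ∎

**Lemma 5.** *For a schedule as in Theorem 5, the sequence $U(X_k)+\eta_kI(Y_k)$ is tight.*

*Proof.* Put $\tilde H_k=U(X_k)+A_{1/2}\eta_kI(Y_k)$. For $k$ beyond some $k_0$, apply Lemma 4 to step $k$ with its own parameters, $\theta=1/2$ and $r=2$. Jensen's inequality and $\eta_{k+1}\le\eta_k$ give

$$\mathbb E[e^{\tilde H_{k+1}}\mid\mathcal F_k]\le e^{\tilde H_k+c\eta_k(1-R_k)}\le e^{-c\eta_k}e^{\tilde H_k}+C\eta_k.$$

The last step uses that $\tilde H_k$ is bounded on $\{R_k<2\}$. Hence $\mathbb E[e^{\tilde H_k}\mid\mathcal F_{k_0}]\le e^{\tilde H_{k_0}}+C$ for all $k\ge k_0$. ∎

## 7. Controllability & Recurrence

### 7.1. Controllability

A *route* is a path $\phi:[0,t_*]\to\mathbb M$ with $\dot\phi=T(q(t))$, where the control $q(t)\in\mathcal Q$ is piecewise constant with finitely many pieces. Its *cost* is

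$$\int_0^{t_*}I\big(q(t)+\nabla U(\phi(t))\big)\,dt.$$

The next lemma does not use balance.

**Lemma 6.** *Suppose that a route from $x$ to $y$ has cost less than $v$, and let $\delta,M>0$. There is a neighbourhood $O$ of $x$ such that the following holds for small parameters. If $X_0\in O$ and $|Y_0|\le M$, then at a deterministic time $1\le k\le(t_*+1)/\eta$,*

$$\mathbb P\big(|X_k-y|<\delta,\ |Y_k|<\delta\big)\ge e^{-v/(\eta\varepsilon)}.$$

*Proof.* For a small $\delta'>0$, impose the constraints $|G_{k+1}+q(k\eta)|<\delta'$ for $k\eta<t_*$. Under them $P_k$ stays bounded. Moreover $|Q_{k+1}+q(k\eta)|<2\delta'$, except for a number of steps, independent of $\eta$, at the start of each piece.

The map $T$ is bounded, odd and continuous at the control values. The first $k$ constraints therefore force $|X_k-\phi(k\eta)|$ to be uniformly as small as we wish, once $\delta'$, $O$, $\eta$ and $\rho$ are small.

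The lower bound in (5) is uniform over compact sets of centres, by a finite net argument. Given the earlier constraints, the next one thus has probability at least

$$\exp\big(-\big[I(q(k\eta)+\nabla U(X_k))+\delta'\big]/\varepsilon\big).$$

Multiplying these bounds produces a Riemann sum for the cost, divided by $\eta\varepsilon$.

Finally, append a fixed large number of steps with $|W|<\delta/2$. This event has probability tending to one. It moves $X$ by $O(\eta)$ and, by (11), brings $|Y|$ below $\delta$. ∎

Let $\mathcal V(x,y)$ be the infimum of the costs of routes from $x$ to $y$. Let $\ell(x,y)$ be the infimum of $\int|\nabla U(\phi)|\,|d\phi|$ over rectifiable paths from $x$ to $y$. Both satisfy the triangle inequality, and $h(x,y)\le U(x)+\ell(x,y)$.

**Lemma 7.** *With $C$ depending only on $(T,I)$,*

$$h(x,y)-U(x)\le\mathcal V(x,y)\le C\ell(x,y).\tag{12}$$

*For every $y$ there are critical points $y^-$ and $y^+$ such that*

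$$\mathcal V(y^-,y)=U(y)-U(y^-),\qquad\mathcal V(y,y^+)=0,\qquad h(y^-,y^+)\le U(y).$$

*Proof.* Along a route, $\frac d{dt}U(\phi)\le I(q+\nabla U(\phi))$ because $\mathcal E\le1$. This proves the first inequality.

Suppose that $|\nabla U|<s$ on the segment $[x,y]$. For a unit matrix $u$ and $q\in\mathcal Q$ close to $su$, oddness and (7) give $\langle u,T(q)\rangle\ge c_1\psi(s)$. Hence the convex hull of $\{T(q):q\in\mathcal Q,\ |q|\le2s\}$ contains the open ball of radius $c_1\psi(s)$. We can therefore write

$$y-x=\sum_jt_jT(q_j),\qquad t_j\ge0,\qquad\sum_jt_j\le C|x-y|/\psi(s).$$

Cycling rapidly through the $q_j$ keeps the route near the segment, where its running cost is at most $Cs\psi(s)$ by Lemma 2. Thus $\mathcal V(x,y)\le Cs|x-y|$. Summing along inscribed polygons proves (12). In particular, $\mathcal V$ is continuous.

For $\lambda>0$, let $x$ minimise $U$ on the nonempty compact set

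$$\{x:\mathcal V(x,y)\le(1+\lambda)(U(y)-U(x))\}.$$

Suppose that $g=\nabla U(x)\ne0$. Since $\mathcal E(g)=1$, some $q\in\mathcal Q$ has $I(q+g)<(1+\lambda)\langle g,T(q)\rangle$. For small $t>0$, the point $x-tT(q)$ then lies in the set and has lower potential, a contradiction. So $x$ is critical. A limit point as $\lambda\to0$ serves as $y^-$.

For $y^+$, argue in the same way on $\{x:\mathcal V(y,x)\le\lambda(U(y)-U(x))\}$. Here one uses $x+tT(q)$ with $q\in\mathcal Q$ close to $-g$, for which (7) gives $I(q+g)<-\lambda\langle g,T(q)\rangle$. The bound on $h(y^-,y^+)$ follows from (12). ∎

### 7.2. The critical set

Errors will accumulate once for each piece of the critical set, so we need pieces that are small relative to their number. We use the following fact (Yomdin and Comte, 2004, Chapter 4). If $p$ is a polynomial and $B$ is a closed ball of radius $r$, then $B\cap\{p\le0\}$ has at most $C$ components. Any two points of one component are joined within it by a path of length at most $Cr$. The constant depends only on the dimension and the degree.

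**Lemma 8.** *For every $\kappa>0$, the critical set is a disjoint union of nonempty compact sets $\mathcal S_1,\dots,\mathcal S_J$, each of $\ell$-diameter at most $\kappa/J$.*

*Proof.* Let $N=nm$, and cover the critical set by at most $Cr^{-N}$ closed balls of radius $r$. On each ball, a Taylor polynomial $p$ of degree less than $2N$ satisfies $|\nabla U-p|\le C_0r^{2N}$. The set $\{|p|\le C_0r^{2N}\}$ contains the critical points in that ball, and $|\nabla U|\le2C_0r^{2N}$ on it.

We obtain at most $Cr^{-N}$ compact components in all, each of $\ell$-diameter at most $Cr^{2N+1}$. Merge those that intersect, and intersect the resulting clusters with the critical set. There are $J\le Cr^{-N}$ nonempty sets, each of diameter at most $Cr^{N+1}$. Take $r$ small. ∎

Fix such a partition, with diameters at most $\kappa_0$. Choose $z_i\in\mathcal S_i$, and write $u_i=U(z_i)$ and $h_{ij}=h(z_i,z_j)$. For a nonempty proper subset $S$ of the indices, set $h(S)=\min_{i\in S,\,j\notin S}h_{ij}$.

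The cheapest ascent need not be the reversal of a descent. The next lemma replaces reversibility.

**Lemma 9.** *There are $i\in S$ and $j\notin S$ with $\mathcal V(z_i,z_j)\le h(S)-u_i+C\kappa_0$, where $C$ depends only on $(T,I)$.*

*Proof.* Join a representative in $S$ to one outside $S$ by a path on which $U<h(S)+\kappa_0$. Mark finitely many points on it, including its ends, with consecutive $\ell$-distances at most $\kappa_0$.

From each marked point follow $\dot x=-\nabla U(x)$ until $U\le h(S)-3\kappa_0$. If this never happens, pass to an accumulation point of the trajectory, which is critical. Along this flow, $\ell$-length equals loss of height. We obtain a chain with the same ends and with consecutive distances at most $9\kappa_0$.

For each point $y$ of the chain, $y^-$ and $y^+$ lie on the same side of $S$. If $y$ is critical, we take $y^\pm=y$. Otherwise $U(y)\le h(S)-3\kappa_0$, so the pieces containing $y^\pm$ satisfy $h_{ij}\le h(S)-2\kappa_0$.

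The ends of the chain lie on opposite sides. Hence there are consecutive points $y,\tilde y$ with $y^-\in\mathcal S_i$, $i\in S$, and $\tilde y^+\in\mathcal S_j$, $j\notin S$. Apply Lemma 7 along

$$z_i\to y^-\to y\to\tilde y\to\tilde y^+\to z_j,$$

and use $U(y)\le h(S)+\kappa_0$. ∎

### 7.3. Positive Recurrence

Fix a tolerance $\kappa\in(0,1)$ and a level $\bar u$ that exceeds $h(z,z')$ for all critical $z,z'$. By Lemma 8 we may take $\kappa_0=\kappa/(C_*J)$, where $C_*$ is a large constant depending only on $(T,I)$. Every constant that multiplies $\kappa_0$ below also depends only on $(T,I)$.

Choose disjoint bounded open sets $O_i\supset\mathcal S_i$ on which $\ell(\cdot,z_i)\le2\kappa_0$. Choose $r>0$ with $\{I(\nabla U)<r\}\subset\bigcup_iO_i$, and define the *cells*

$$\mathcal C_i=\{(x,y):x\in O_i,\ I(\nabla U(x))+I(y)<r\}.$$

Let $\zeta$ be the first time $k\ge1$ at which the state lies in a cell. An *excursion* is the stretch between two successive visits to the cells. Let $H_k$ be as in Lemma 4, with $(1-\theta)\bar u\le\kappa_0$. All statements in this subsection are for small parameters.

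**Lemma 10.** *From any state, $\mathbb E\zeta\le C\beta(1+H_0)$. From a state in $\mathcal C_i$, for $u\in[0,\bar u]$,*

$$\mathbb E\,\#\{k\le\zeta:H_k\ge u\}\le e^{\beta(u_i-u+4\kappa_0)},\qquad\mathbb P\big((X_\zeta,Y_\zeta)\in\mathcal C_j\big)\le e^{\beta(u_i-h_{ij}+9\kappa_0)}.$$

*Proof.* The bound in Lemma 4 is at most $1/2$ outside the cells. It is at most $e^{o(\beta)}$ everywhere, since $1/\varepsilon=\eta\beta$. Hence

$$\mathbb E[e^{\theta\beta H_k};\ \zeta\ge k]\le2^{-k}e^{\theta\beta H_0+o(\beta)}.$$

As $H_k\ge0$, this bounds $\mathbb E\zeta$. On $\mathcal C_i$ we have $H_0\le u_i+2\kappa_0+o(1)$, so Markov's inequality and summation over $k$ give the second claim.

Suppose that an excursion from $\mathcal C_i$ to $\mathcal C_j$ kept $H_k<h_{ij}-5\kappa_0$ throughout. Its steps have length $O(\eta)$. Joining its positions by segments, and its ends to $z_i$ and $z_j$, would give a path with $\max U<h_{ij}$, which is impossible. The third claim thus follows from the second, and is trivial if $h_{ij}<5\kappa_0$. ∎

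Lemma 6, inequality (12) and compactness of $\overline{O_i}$ give a lower bound. For a fixed $y$ and a fixed neighbourhood $\mathcal N$ of $(y,0)$, there is $n_0=O(1/\eta)$ such that, from every state in $\mathcal C_i$,

$$\mathbb P\big(\mathcal N\text{ is visited at a time in }[1,n_0]\big)\ge e^{-\beta(\mathcal V(z_i,y)+C\kappa_0)}.\tag{13}$$

Note that $n_0=e^{o(\beta)}$.

For a nonempty index set $Z$, let $\zeta_Z$ be the first positive time in $\bigcup_{j\in Z}\mathcal C_j$, and put $h(i,Z)=\min_{j\in Z}h_{ij}$.

**Proposition 2.** *Start in $\mathcal C_{i_0}$. The expected number $n_i$ of visits to $\mathcal C_i$ during $[0,\zeta_Z)$ satisfies*

$$n_i\le e^{\beta(h(i_0,Z)-u_i+\kappa)}.$$

*Proof.* By (13), every visit to a cell leads to $Z$ within $n_0$ steps with a probability that is bounded below. Hence the $n_i$ are finite. Put $f_i=n_ie^{\beta u_i}$ and $f_*=e^{\beta h(i_0,Z)}$. For $j\in Z$ we have $n_j=\mathbf 1_{\{j=i_0\}}$, so $f_j\le f_*$.

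Let $S$ be nonempty and disjoint from $Z$. Let $N_{\rm out}$ and $N_{\rm in}$ count the excursions, begun before $\zeta_Z$, that lead out of $S$ and into $S$. Then $N_{\rm out}=N_{\rm in}+\mathbf 1_{\{i_0\in S\}}$. Lemma 10 gives

$$\mathbb EN_{\rm in}\le J^2e^{\beta(9\kappa_0-h(S))}\max_{j\notin S}f_j.$$

Take the index $i\in S$ from Lemma 9. By (13), each visit to $\mathcal C_i$ is followed within $n_0$ steps by a visit to a cell outside $S$, with conditional probability at least $e^{-\beta(h(S)-u_i+C\kappa_0)}$. The first outward excursion after such a visit begins before $\zeta_Z$, because $S\cap Z=\emptyset$. Each outward excursion is charged to at most $n_0$ visits. Therefore

$$n_0\,\mathbb EN_{\rm out}\ge e^{-\beta(h(S)+C\kappa_0)}\min_{i\in S}f_i.$$

If $i_0\in S$, then $h(S)\le h(i_0,Z)$. Combining these facts yields

$$\min_{i\in S}f_i\le e^{C\beta\kappa_0}\max\Big(f_*,\ \max_{j\notin S}f_j\Big).$$

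Order the indices outside $Z$ by decreasing $f_i$, and apply this inequality to each initial segment. We obtain $\max_if_i\le e^{CJ\beta\kappa_0}f_*\le e^{\beta\kappa}f_*$. ∎

We record three consequences. Taking $Z=\{i\}$ and using Lemma 10, we have from $\mathcal C_i$

$$\mathbb E\,\#\{k<\zeta_{\{i\}}:H_k\ge u\}\le e^{\beta(u_i-u+2\kappa)},\qquad0\le u\le\bar u.\tag{14}$$

At most $L$ return cycles begin before time $L$. Hence, again from $\mathcal C_i$,

$$\mathbb P\Big(\max_{k<L}H_k\ge u\Big)\le Le^{\beta(u_i-u+2\kappa)}.\tag{15}$$

For $i\notin Z$, restart Proposition 2 at the first visit to $\mathcal C_i$. From any state,

$$\mathbb E\big[\text{total length of the excursions from }\mathcal C_i\text{ before }\zeta_Z\big]\le e^{\beta(h(i,Z)-u_i+2\kappa)}.\tag{16}$$

### 7.4. The Gibbs law

*Proof of Theorem 4.* Let $\mathcal S_i$ contain a global minimiser, so that $u_i\le\kappa$. By Lemma 10 and (16), $\mathcal C_i$ is reached in finite expected time. Summing (14) over return cycles gives $\mu^+(U\ge u)\le e^{-\beta(u-3\kappa)}$ for $u\le\bar u$. Since $\kappa$ and $\bar u$ are arbitrary, the upper bound follows.

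For the lower bound, take $y\in O$ and let $y^-\in\mathcal S_j$. By (14) with $u=0$, a return to $\mathcal C_j$ takes expected time at most $B=e^{\beta(u_j+2\kappa)}$. Apply Markov's inequality to the time of visit number $\lfloor k/(4B)\rfloor$. For large $k$, the expected number of visits to $\mathcal C_j$ before $k-n_0$ is then at least $k/(9B)$.

By Lemma 7 and (13), each visit leads to $O$ within $n_0$ steps with probability at least $e^{-\beta(U(y)-u_j+\kappa)}$. Each arrival is counted at most $n_0$ times. Hence

$$\mu^-(O)\ge e^{-\beta(U(y)+3\kappa)}/(9n_0),$$

which proves the lower bound.

Finally, let $Z$ index the pieces that contain a global minimiser. Then $U\le3\kappa_0$ on the corresponding cells, and $h(i,Z)-u_i\le D+\kappa$ for all $i$. Lemma 10 and (16) give

$$\mathbb E\zeta_Z\le C\beta(1+H_0)+Je^{\beta(D+3\kappa)}.\tag{17}$$

This is the last assertion. ∎

### 7.5. Annealing

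By Sard's theorem, the critical values form a compact null set. Every open interval in $(0,\infty)$ therefore contains an interval $[\delta,\delta+\gamma]$ without critical values, with $\gamma\in(0,1)$ as small as we wish. Given one, take $\kappa=\gamma/50$ and $\bar u$ large. Call $\mathcal C_i$ *low* if $u_i<\delta$. Every other cell has $u_i>\delta+\gamma$.

**Lemma 11.** *Fix $s\ge\gamma$ and start in a low cell. For small parameters, with probability at least $1-e^{-\beta\gamma/8}$, both of the following hold:*

1. *$U(X_k)<\delta+s+\gamma/4$ for all $k\le e^{\beta s}$;*
2. *a low cell is visited during a prescribed subinterval of $[0,e^{\beta s}]$ of length $e^{\beta(s-\gamma/4)}$.*

*Proof.* Put $u=\delta+s+\gamma/4$. By (15), $H_k$ reaches $u$ by time $e^{\beta s}$ with probability at most $2e^{-\beta(\gamma/4-2\kappa)}$.

Let $Z$ index the low cells. A cell $\mathcal C_i$ with $i\notin Z$ can be visited before $H_k$ reaches $u$ only if $h(i,Z)\le u+\kappa$. In that case $h(i,Z)-u_i\le s-3\gamma/4+\kappa$.

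Suppose that the level $u$ has not been reached at the start of the prescribed interval. By Lemma 10 and (16), the expected further time until a low cell or the level $u$ is reached is at most $C\beta+Je^{\beta(s-3\gamma/4+3\kappa)}$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 5.* The ratio $\eta_{4k}\varepsilon_{4k}/(\eta_k\varepsilon_k)$ tends to one. By monotonicity, so do $\eta_{4k}/\eta_k$ and $\varepsilon_{4k}/\varepsilon_k$. The estimates above therefore apply on any late window $[k,4k]$, with the schedule frozen after it. On such a window $k=e^{\beta(c_*+o(1))}$. The cells do not depend on the window.

**Case $c_*>D$.** Given $\delta_*>0$, choose $[\delta,\delta+\gamma]\subset(0,\delta_*)$ with $\gamma<c_*-D$. Let $(\mathrm A_s)$ be the following statement: with probability tending to one as $k\to\infty$, a low cell is visited during $[k/2,k]\cap[k-e^{\beta s},k]$.

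The cells in (17) are low. Lemma 5 and (17), applied from time $\lceil k/2\rceil$, therefore give $(\mathrm A_{c_*+1})$.

Suppose that $(\mathrm A_s)$ holds with $s\ge\gamma$. Restart at the first visit in question, and apply Lemma 11 to the interval of length $e^{\beta(s-\gamma/4)}$ that ends at $k$. If the visit already lies in that interval, there is nothing to prove. We obtain $(\mathrm A_{s-\gamma/4})$.

After finitely many such steps we have $(\mathrm A_\gamma)$. The first part of Lemma 11 now gives $U(X_k)<\delta+5\gamma/4<2\delta_*$ with probability tending to one.

**Case $c_*<D$.** Let the critical point $z$ attain $D$. Choose the interval so that

$$\delta>U(z),\qquad\gamma\le c_*,\qquad\delta+c_*+2\gamma<U(z)+D.$$

Let $\mathcal W$ be the component of $\{U<\delta+c_*+2\gamma\}$ that contains $z$. Its closure contains no global minimiser, so $\inf_{\mathcal W}U>0$.

By Lemma 5, Lemma 10 and (13), for every large $j$ there is positive probability of a visit to a low cell, with position in $\mathcal W$, during $[2^j,2^{j+1}]$. From that visit apply Lemma 11 with $s=c_*+\gamma/8$. Except with probability $2^{-cj}$, we have $U(X_k)<\delta+c_*+\gamma$ until time $2^{j+2}$, and a low cell is visited during $[2^{j+1},2^{j+2}]$. The steps are small, so the position stays in $\mathcal W$.

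Repeat the argument with $j+1,j+2,\dots$. The failure probabilities are summable, so the position remains in $\mathcal W$ for ever with positive probability. ∎

## 8. Unbalanced Pairs & Necessity

We prove the second half of Theorem 3. The global minimiser is placed at the foot of a slope that is cheap to climb, and a local minimiser at the foot of a slope that is expensive.

Choose $g_1,g_2\ne0$ and numbers $e_1,e_2$ with $\mathcal E(g_2)<e_2<e_1<\mathcal E(g_1)$. By Lemma 1, there is $q_1\in\mathcal Q$ such that $v=T(q_1)$ satisfies $e_1I(q_1+g_1)<\langle g_1,v\rangle$. Changing the signs of $g_1$ and $q_1$ if necessary, assume $\langle g_2,v\rangle\le0$. Fix $\alpha\in(0,1/4)$ with

$$(1+2\alpha)/e_1<(1-2\alpha)/e_2.\tag{18}$$

### 8.1. The potential

Let $s(x)=\langle g_2,x\rangle$. For small $\lambda>0$, define the positive convex function

$$U_0(x)=\sqrt{s(x)^2+\lambda}+\lambda|x|^2.$$

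Apply (8) with $\mathcal K=\{g_2\}$ and $e'=e_2$, and put $\delta_0=c_2/4$. Define

$$\Omega=\{s<1,\ U_0<\delta_0^2/\lambda\},\qquad\Omega_1=\Omega\cap\{s\ge\alpha\},\qquad\Omega_2=\Omega\cap\{U_0\ge\delta_0^2/(2\lambda)\}.$$

On $\Omega$ we have $\lambda|x|\le\delta_0$. For small $\lambda$ it follows that $|\nabla U_0-g_2|\le3\delta_0$ on $\Omega_1$. Since $\langle x,\nabla U_0(x)\rangle\ge U_0(x)-U_0(0)$, we also have

$$\delta_0/4\le|\nabla U_0|\le|g_2|+2\delta_0\qquad\text{on }\Omega_2.$$

Let $e_3$ exceed the supremum of $\mathcal E$ over this annulus, which does not depend on $\lambda$. Take $\lambda$ so small that $\delta_0^2/(2\lambda e_3)>1/e_2$.

We now cut a narrow ramp into the half-space $\{s>1\}$. For small $\varrho>0$, put $y=(1+C_1\varrho)g_2/|g_2|^2$ and $t_1=U_0(y)$. Use the coordinates

$$x=y+(t-t_1)\frac v{\langle g_1,v\rangle}+w,\qquad w\perp g_1,$$

in which $\nabla t=g_1$. Choose smooth functions as follows.

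- $\chi_1$ takes values in $[0,1]$, equals $1$ on $[0,t_1]$, is supported in $[-\varrho,t_1+\varrho]$, and has $|\chi_1'|\le C/\varrho$.
- $\chi_2$ takes values in $[0,1]$, is supported in the unit ball, and equals $1$ only at $0$.
- $f\ge0$ vanishes only at $0$, and $f(t)=|t|$ for $|t|\ge1$.

Set

$$\chi=\chi_1(t)\chi_2(w/\varrho),\qquad U=(1-\chi)U_0+\chi\,\varrho f(t/\varrho).$$

Because $\langle g_2,v\rangle\le0$, the support of $\chi$ lies in $\{s>1\}$ when the constant $C_1$ is large. The potential $U$ equals $U_0$ outside a compact set, so it has bounded Hessian and satisfies Assumption 1. Its unique global minimiser $x_0$ is the point with $t=0$ and $w=0$.

**Lemma 12.** *For small $\lambda$ and $\varrho$, there is a route of cost less than $(1+2\alpha)/e_1$ from $x_0$ to a point $x_1$ of the open set $\Omega\setminus(\Omega_1\cup\Omega_2)$.*

*Proof.* Use the control $q_1$ from $x_0$ to $y$. On this segment $\chi$ is maximal, so $\nabla\chi=0$ and $\nabla U=f'(t/\varrho)g_1$. The cost is at most $t_1/e_1+C\varrho$, and $t_1\to1$ as $\lambda,\varrho\to0$.

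Then use a control $q_2\in\mathcal Q$ close to $-g_2$ until $s=\alpha/2$. By (7), $s$ decreases at a rate bounded below. The duration and the endpoint are therefore bounded independently of $\lambda$, $\varrho$ and $q_2$.

The route spends time $O(\varrho)$ in $\{s>1\}$. There $|U_0-\varrho f(t/\varrho)|\le C\varrho$, so $|\nabla U|\le C$. Afterwards $\nabla U\to g_2$ uniformly as $\lambda\to0$. The cost of this second part is thus as small as we wish. ∎

From now on $\lambda$ and $\varrho$ are fixed.

### 8.2. The trapping bound

**Lemma 13.** *Let $L=\exp\big((1-2\alpha)/(e_2\eta\varepsilon)\big)$. Uniformly over $X_0$ near $x_1$ and $|Y_0|\le1$, the probability of leaving $\Omega$ by time $L$ tends to zero as $\eta,\varepsilon\to0$.*

*Proof.* Put $\pi_0=1-a_0$ and $\pi_j=a_0(1-a)a^{j-1}$ for $j\ge1$. Unrolling (3) gives, before the exit,

$$Q_{k+1}=\bar g_k+Z_k,\qquad Z_k=\sum_{j=0}^k\pi_jW_{k+1-j},\qquad|\bar g_k-\nabla U(X_k)|\le C(\eta+a^k).$$

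To leave $\Omega$, the iterates must cross $\Omega_1$ or $\Omega_2$ during a block of times $k_1\le k<k_2$, where $k_1\ge c/\eta$. In the first case put $(F,e')=(s,e_2)$. In the second put $(F,e')=(U_0,e_3)$. In both cases $F/e'$ increases over the block by at least $(1-3\alpha/2)/e_2$ when $\eta$ is small.

Apply (8), with the constants belonging to the case at hand, to $g_0=\nabla F(X_k)$, $g=\bar g_k$ and $q=-Q_{k+1}$. On the block this gives

$$F(X_{k+1})-F(X_k)\le\eta e'\big(\theta I(Z_k)-c_2/2\big).$$

A crossing therefore implies

$$\theta\sum_{k_1\le k<k_2}I(Z_k)\ge\frac{1-3\alpha/2}{e_2\eta}+\frac{c_2}2(k_2-k_1).\tag{19}$$

By convexity, the sum in (19) is at most $\sum_lp_lI(W_l)$, with deterministic weights $p_l\in[0,1]$ such that $\sum_lp_l\le k_2-k_1$. Independence, Jensen's inequality and (5) give

$$\mathbb E\exp\Big(\frac\theta\varepsilon\sum_{k_1\le k<k_2}I(Z_k)\Big)\le\Big(\mathbb Ee^{\theta I(W^\varepsilon)/\varepsilon}\Big)^{k_2-k_1}\le e^{c_2(k_2-k_1)/(4\varepsilon)}.$$

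Apply Markov's inequality to (19), and sum over $k_2>k_1$, over $k_1\le L$ and over the two cases. The exit probability is at most $CL\exp\big(-(1-3\alpha/2)/(e_2\eta\varepsilon)\big)$, which tends to zero. ∎

*Completion of the proof of Theorem 3.* Put $p=\exp\big(-(1+2\alpha)/(e_1\eta\varepsilon)\big)$. Lemmas 6, 12 and 13 provide a neighbourhood $O$ of $x_0$, disjoint from $\Omega$, and an integer $n_0=O(1/\eta)$ with the following property. If $X_k\in O$ and $|Y_k|\le1$, then with conditional probability at least $p/2$ the iterates avoid $O$ throughout $[k+n_0,k+L]$. Call $k$ a *departure* when this happens.

An interval of length $L$ contains at most $n_0$ departures. Hence

$$\mu^+(O)\le\frac{Cn_0}{pL}+\limsup_{k\to\infty}\mathbb P(|Y_k|>1).$$

The first term tends to zero by (18). By (11) and the bounded Hessian, the second is at most $\mathbb E|W^\varepsilon|+C\eta$, which also tends to zero. Finally, $\{U<\delta\}\subset O$ for small $\delta$, because $x_0$ is the unique global minimiser. ∎

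## 9. References

W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241, 2024.

A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

T. Do, S. Dereich and A. Jentzen. On MUON optimization: From non-convergence to an error analysis with Polar Express and the Newton–Schulz polynomial from implementations. arXiv:2608.04607, 2026.

S. Fitzpatrick. Representing monotone operators by convex functions. *Proc. Centre Math. Anal. Austral. Nat. Univ.* 20, 1988.

M. Freidlin and A. Wentzell. *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.

S. Gelfand and S. Mitter. Recursive stochastic algorithms for global optimization in $\mathbb R^d$. *SIAM J. Control Optim.* 29, 1991.

B. Hajek. Cooling schedules for optimal annealing. *Math. Oper. Res.* 13, 1988.

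F. Hübler, T. Pethick and S. Sra. Free heavy-tailed lunch for Muon: A theoretical justification of empirical success. arXiv:2606.14560, 2026.

K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

L. Journel and P. Monmarché. Convergence of the kinetic annealing for general potentials. *Electron. J. Probab.* 27, 2022.

A. S. Lewis. The convex analysis of unitarily invariant matrix functions. *J. Convex Anal.* 2, 1995.

P. Li and V. Y. F. Tan. Last-iterate stationarity of Muon with finitely many Newton–Schulz iterations. arXiv:2610.34158, 2026.

N. Makras and S. Sabanis. Muon meets tamed Langevin: Momentum preconditioning beyond convex and gradient-Lipschitz potentials. arXiv:2610.02158, 2026.

A. Mustafi, S. Mukherjee and B. K. Sriperumbudur. Move on Muon: A Hamiltonian probability gradient flow perspective of Muon optimizer. arXiv:2605.23871, 2026.

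T. Pethick et al. Training deep learning models with norm-constrained LMOs. *ICML*, 2025.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

S. Segert and N. Wycoff. A probabilistic basis for low-rank matrix learning. arXiv:2510.05447, 2025.

U. Şimşekli, L. Zhu, Y. W. Teh and M. Gürbüzbalaban. Fractional underdamped Langevin dynamics: Retargeting SGD with momentum under heavy-tailed gradient noise. *ICML*, 2020.

N. Srebro, J. Rennie and T. Jaakkola. Maximum-margin matrix factorization. *NeurIPS*, 2004.

X. Xie. Muon under gradient noise and the limits of orthogonalization near optima. arXiv:2609.32861, 2026.

Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834, Springer, 2004.
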